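\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}

\title{Sharp worst-case exponents for Bellman error extrapolation in smooth regulation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based reinforcement learning methods fit a value function by minimizing the Bellman error at points that are selected before the plant is identified. This paper determines how much accuracy is lost by selecting the points first. The plant, of dimension $n\geq2$, and its optimal value function are assumed to be smooth. The approximations are assumed to be nonnegative and bounded in $C^k$, $k\geq3$. If a network can approximate the gradient of the value function to within $\epsilon$, then least-squares minimization with the density $|x|^{-n-2}$ yields a mean value error of at most $\epsilon^{2k/(2k+\kappa)-o(1)}$. Here $\kappa\in[0,n-1)$ is an explicit function of the optimal closed-loop decay rates $\lambda_1\leq\cdots\leq\lambda_n$, which vanishes exactly when $\sum_i\lambda_i\leq(n+2)\lambda_1$. Suppose that the linear part of the drift is unknown and that the input acts at the origin. Then, for almost every plant and in the worst case over networks, no distribution chosen independently of the plant and the network has a better exponent, and uniform sampling has the exponent $2k/(2k+n)$. Once the model is known, $O(\log n)$ rounds of resampling around simulated trajectories reduce the error to $\epsilon$, up to logarithmic factors, for every spectrum.
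\end{abstract}

\section{Introduction}

In approximate optimal control, the value function is replaced by a parametric approximation, and the parameters are tuned to make the residual of the Hamilton-Jacobi-Bellman (HJB) equation small. This residual is called the Bellman error (BE). When the approximation is inexact, the BE cannot vanish everywhere, and the result depends on where it is measured.

Kamalapurkar, Walters, and Dixon \cite{KWD13,KWD16} observed that an identified model allows the BE to be evaluated at states that the plant never visits. Their extrapolation points are fixed in advance, and a uniform distribution around the origin is suggested. Points that move with the state are used in \cite{KRD16}. In these results, the quality of the points enters through an excitation constant, and the ultimate bound depends on that constant and on the function reconstruction error. Both quantities change with the basis. Hence, the bounds do not indicate where the points should be placed, or whether points placed in advance can deliver the accuracy of which the basis is capable.

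For Markov decision processes, the effect of the sampling distribution is commonly measured by concentrability coefficients \cite{Munos03}. The best coefficient over all distributions is studied in \cite{Xie23}, and optimal factors for the amplification of approximation errors in off-policy evaluation are obtained in \cite{Amortila23}. These results use a discount or a finite horizon. In undiscounted deterministic regulation, the state distribution collapses to a point, and its density with respect to a fixed finite measure on the nonzero states cannot remain bounded.

The relation between residual and error is also studied for physics-informed networks. For second-order HJB equations, Wang et al. \cite{Wang22} show that an $L^p$ loss can be unstable unless $p$ is large. Kim et al. \cite{Kim25} obtain interior bounds for discounted, uniformly elliptic problems with $p>n$, and report experimental gains from on-policy collocation. For deterministic regulation, Liu \cite{Liu26} bounds the value error and the excess cost, provided the BE is small relative to the state cost at every point. A least-squares fit does not directly supply such a pointwise bound.

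Weights that are singular at an equilibrium appear in the density functions of Rantzer \cite{Rantzer01} and in the weighted Koopman spaces of Breiten and H\"oveler \cite{BH23}. Tang \cite{Tang26} shows that the Koopman semigroup on a space of $W^{s,p}$ type decays at the rate of the linearization if $\sum_i\lambda_i\leq ps\lambda_1$. The threshold found below expresses the same competition between volume contraction and the slowest mode. These results concern a given system and a given norm, and they do not compare sampling distributions under plant uncertainty.

In this paper, the best exponent achievable with points selected in advance is determined for smooth plants with smooth value functions, and for nonnegative approximations that are bounded in $C^k$, $k\geq3$. Optimal trajectories approach the origin in a thin cusp around the slowest mode. A designer who does not know the direction of this mode has to spread the samples over all directions, and only a small fraction of them falls in the cusp. The resulting loss is computed for the mean value error and for the mean excess cost. One explicit distribution attains these exponents for all plants at once (Theorem \ref{thm:upper}). If the linear part of the drift is unknown and $g(0)\neq0$, no plant-independent choice improves them on a set of plants of positive measure, and the uniform distribution is strictly worse for almost every plant (Theorem \ref{thm:lower}).

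If the points can be selected again using the exact model, the loss in the value exponent is removed after $O(\log n)$ rounds (Theorem \ref{thm:resample}). The results concern minimizers of the sampled BE, and not the transient of a particular update law. The lower bounds are worst cases over networks of a given accuracy, with the points chosen independently of the network.

\section{Problem Formulation}

Consider the plant
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\RR^n,\quad u\in\RR^m,\quad n\geq2,\quad f(0)=0,\label{eq:plant}
\end{equation}
with the cost $\int_0^\infty(x^TQx+u^TRu)\,dt$, where $Q$ and $R$ are symmetric and positive definite. Gradients are row vectors, $B(y,\rho)$ is an open ball, and $\vol$ is the Lebesgue measure. Let $G\triangleq gR^{-1}g^T$ and $\NN[V]\triangleq\frac14\nabla VG\nabla V^T$. The policy and the BE associated with a function $V$ are
\[
u_V\triangleq-\tfrac12R^{-1}g^T\nabla V^T,\qquad
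\delta[V]\triangleq\nabla Vf-\NN[V]+x^TQx.
\]
Let $V^*$ be the optimal value function, and let $\phi_t$ be the flow of $F\triangleq f+gu_{V^*}$. The set of initial states $\Omega$ and the approximation domain $\chi$ are closed balls centered at the origin.

\begin{assumption}\label{ass:plant}
On an open set $O\supset\chi$, the functions $f$, $g$, and $V^*$ are of class $C^\infty$, $V^*$ is positive definite, and $\delta[V^*]=0$. Trajectories of $F$ that start in $O$ remain in $O$ and converge to the origin. Those that start in $\Omega$ remain in the interior of $\chi$.
\end{assumption}

For a smooth plant with a stabilizable linearization, the local regulation problem has these properties on sufficiently small balls \cite{Lukes69}. Let $A_0\triangleq Df(0)$ and $G_0\triangleq G(0)$. The matrix $P\triangleq\frac12\nabla^2V^*(0)$ solves
\begin{equation}
A_0^TP+PA_0-PG_0P+Q=0.\label{eq:ARE}
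\end{equation}
Since $Q$ is positive definite, a positive semidefinite solution of (\ref{eq:ARE}) is positive definite and stabilizing, and hence unique. Thus, $A\triangleq DF(0)=A_0-G_0P$ is Hurwitz. The negatives of the real parts of its eigenvalues are denoted by $0<\lambda_1\leq\cdots\leq\lambda_n$.

Fix an integer $k\geq3$ and a constant $M>\|V^*\|_{C^k(\chi)}$. A \emph{candidate} is a function $V\in C^k(\chi)$ such that
\[
V\geq0,\qquad V(0)=0,\qquad\|V\|_{C^k(\chi)}\leq M.
\]
A \emph{network} is a family of candidates of the form $\{W^T\sigma\mid W\in\mathcal W\}$, where $\sigma$ is a vector of $C^k$ basis functions and $\mathcal W$ is compact and convex. It is \emph{$\epsilon$-accurate} if one of its members satisfies $\sup_\chi|\nabla V-\nabla V^*|\leq\epsilon$. The number $\epsilon$ corresponds to the reconstruction bound $\bar\epsilon'$ of \cite{KWD13}.

Fix a real number $q\geq2$, where $q=2$ corresponds to least squares. A \emph{design} is a Borel measure $\mu$ on $\chi\setminus\{0\}$ such that $0<\int|x|^{2q}d\mu<\infty$. Finite sets of extrapolation points, with arbitrary positive weights, are designs. The $L^q(\mu)$ norm is denoted by $\|\cdot\|_\mu$, and $\|\delta[V]\|_\mu$ is called the \emph{loss}. The uniform design is denoted by $\vol$.

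Let $\hat x(t;x)$ be the trajectory of (\ref{eq:plant}) from $x$ under $u_V$. The policy is said to \emph{regulate} $x$ if this trajectory remains in $\chi$ and converges to the origin. In that case $J_V(x)$ denotes its cost, and otherwise $J_V(x)\triangleq\infty$. The value error and the excess cost are
\[
E_v(V)\triangleq\int_\Omega|V-V^*|\,dx,\qquad E_c(V)\triangleq\int_\Omega(J_V-V^*)\,dx.
\]
Their suprema over all $\epsilon$-accurate networks, and over all minimizers of the loss in each network, are denoted by $\EE_v(\mu,\epsilon)$ and $\EE_c(\mu,\epsilon)$. The objective is to select $\mu$, without knowledge of $f$, so that these quantities decay as fast as possible as $\epsilon\to0$.

In the following, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the plant, on $k,q,M$, and on other parameters that have been fixed. They do not depend on the candidate, the network, the design, or the small parameters $\epsilon$ and $\ell$.

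\section{Error Propagation}

Let $e\triangleq V-V^*$. Subtraction of the HJB equation gives
\begin{equation}
\delta[V]=\nabla e\,F-\NN[e].\label{eq:BE}
\end{equation}
A candidate has a minimum at the origin, so that
\begin{equation}
|\nabla e|\leq C|x|,\qquad|\delta[V]|\leq C|x|\,|\nabla e|.\label{eq:BEbound}
\end{equation}
The closed loop under $u_V$ is $\dot{\hat x}=F-\frac12G\nabla e^T$. If $u_V$ regulates $x$, then completing the square in the HJB equation yields
\begin{equation}
J_V(x)-V^*(x)=\int_0^\infty\NN[e](\hat x(t;x))\,dt.\label{eq:gap}
\end{equation}

\subsection{Contraction of the optimal flow}

Every compact set $\mathcal K\subset O$ is uniformly attracted to the origin. The variational equations then give the standard bounds
\begin{equation}
\sup_{\mathcal K}\|D^j\phi_t\|\leq C\exp(-(\lambda_1-\eta)t),\qquad t\geq0,\label{eq:flow}
\end{equation}
for each fixed $j\geq0$ and $\eta>0$. Integration of the derivative of $s\mapsto\phi_{t-s}(\hat x(s;x))$ shows that, as long as $\hat x$ remains in $\chi$,
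\begin{equation}
|\hat x(t;x)-\phi_t(x)|\leq C\sup_{s\leq t}|\nabla e(\hat x(s;x))|.\label{eq:shadow}
\end{equation}
The following lemma bounds the volume of initial states that the flow can send into a small ball.

\begin{lem}\label{lem:volume}
Under Assumption \ref{ass:plant}, for every $\eta>0$ there is a constant $C$ such that, for all $y\in\RR^n$, $t\geq0$, and $\ell\in(0,1]$,
\[
\vol\{x\in\Omega:|\phi_t(x)-y|<\ell\}\leq C\exp(\eta t)\prod_{i=1}^n\min\{1,\ell\exp(\lambda_it)\}.
\]
\end{lem}

\begin{IEEEproof}
Let $j$ be the number of factors that are less than one. The case $j=0$ is trivial. Otherwise, $j=n$ or $\lambda_j<\lambda_{j+1}$. It suffices to prove, for each such $j$ and all $t$, the bound $C\ell^j\exp((\lambda_1+\cdots+\lambda_j+\eta)t)$.

Let $X_1$ be the invariant subspace of $A$ for the $j$ slowest eigenvalues, and let $X_2$ be the complementary invariant subspace. For a small $\alpha>0$, select an inner product in which $X_1\perp X_2$ and, for unit vectors $v$,
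\[
-\lambda_j-\alpha\leq\langle v,Av\rangle\leq-\lambda_1+\alpha\ \text{ on }X_1,\qquad
\langle v,Av\rangle\leq-\lambda_{j+1}+\alpha\ \text{ on }X_2.
\]
Let $U$ be a ball about the origin, in this norm, on which $\|DF-A\|\leq\alpha$. It is convex and forward invariant. Differences of trajectories in $U$, and tangent vectors along them, satisfy equations $\dot d=(A+\Delta(t))d$ with $\|\Delta\|\leq\alpha$. If $|d_1|=|d_2|\neq0$, then
\[
\tfrac12\tfrac{d}{dt}\left(|d_1|^2-|d_2|^2\right)\geq(\lambda_{j+1}-\lambda_j-4\alpha)|d_1|^2>0.
\]
Hence, the cone $|d_2|\leq|d_1|$ is forward invariant. For $j=n$, the cone is the whole space.

It follows that the $X_1$ component of $\phi_t$ is injective on each slice of $U$ parallel to $X_1$. It also follows that the components $Y_1,Y_2$ of $D\phi_t|_{X_1}$ are such that $Y_1$ is invertible and $\|Y_2Y_1^{-1}\|\leq1$. Therefore,
\[
\tfrac{d}{dt}\log\det Y_1=\operatorname{tr}(\dot Y_1Y_1^{-1})\geq-(\lambda_1+\cdots+\lambda_j)-2n\alpha.
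\]
If $2n\alpha\leq\eta$, a change of variables on each slice and Fubini's theorem give the bound with $U$ in place of $\Omega$. Finally, $\phi_{t_0}(\Omega)\subset U$ for some $t_0$, and for $t\leq t_0$ the maps $\phi_t$ are injective with Jacobian determinants bounded below on $\Omega$. This transfers the bound to $\Omega$ for $t\geq t_0$, and gives the bound $C\ell^n$ for $t\leq t_0$.
\end{IEEEproof}

\subsection{Convergence analysis}

The error at an initial state is controlled by the average BE in a tube around its optimal trajectory. For a candidate $V$ and a small $\ell>0$, let
\[
T_\ell\triangleq\frac{2}{\lambda_1}\log\frac1\ell,\qquad
I_\ell(x)\triangleq\ell^{-n}\int_0^{T_\ell}\!\!\int_{B(\phi_t(x),\ell)}|\delta[V](y)|^q\,dy\,dt,\qquad
Z(\ell)\triangleq\{x\in\Omega:I_\ell(x)>\ell^{kq}\}.
\]
By Assumption \ref{ass:plant}, the balls lie in $\chi$ for small $\ell$. In particular,
\begin{equation}
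I_\ell(x)\leq T_\ell\,\ell^{-n}\|\delta[V]\|_{\vol}^q.\label{eq:crude}
\end{equation}

\begin{lem}\label{lem:tube}
Under Assumption \ref{ass:plant}, there are constants $\ell_0,\bar\delta_0,C>0$ such that the following statements hold for every candidate with $\|\delta[V]\|_{\vol}\leq\bar\delta_0$.

(a) If $\ell\leq\ell_0$ and $x\in\Omega\setminus Z(\ell)$, then $u_V$ regulates $x$, and
\[
|e(x)|\leq C\ell^k\log\tfrac1\ell,\qquad
J_V(x)-V^*(x)\leq C\ell^{2k-2}\log\tfrac1\ell,\qquad
\sup_{t\geq0}|\hat x(t;x)-\phi_t(x)|\leq C\ell^{k-1}.
\]

(b) The policy $u_V$ regulates every $x\in\Omega$. If $\ell_*\leq\ell_0$, $K\geq1$, and $\vol Z(\ell)\leq K(\ell_*/\ell)^{kq}$ for all $\ell\in[\ell_*,\ell_0]$, then
\[
E_v(V)\leq CK\ell_*^k\log\tfrac1{\ell_*},\qquad E_c(V)\leq CK\ell_*^{2k-2}\log\tfrac1{\ell_*}.
\]
\end{lem}

\begin{IEEEproof}
\emph{Behavior at the origin.} By the Arzel\`a-Ascoli theorem, a sequence of candidates with $\|\delta[V]\|_{\vol}\to0$ has a subsequence that converges in $C^2(\chi)$. The limit is a nonnegative solution of the HJB equation that vanishes at the origin. Half of its Hessian at the origin is a positive semidefinite solution of (\ref{eq:ARE}), and hence equals $P$. Since third derivatives are bounded, for any $\beta>0$ the constants $\bar\delta_0$ and $\ell_0$ can be selected so that
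\begin{equation}
|\nabla e(y)|\leq\beta|y|,\qquad|y|\leq\ell_0.\label{eq:origin}
\end{equation}
The value of $\beta$ is fixed below, in terms of constants that do not depend on it.

\emph{One step along the tube.} By (\ref{eq:flow}), there are $C_0\geq1$ and $h>0$ such that, on $\chi$, $\|D\phi_t\|\leq C_0$ for all $t\geq0$ and $\|D\phi_h\|\leq\frac12$. Let $\rho\triangleq\ell/(2C_0)$ and $B_t\triangleq B(\phi_t(x),\rho)$. Then
\[
\phi_s(B_t)\subset B(\phi_{t+s}(x),\ell/2),\qquad\phi_h(B_t)\subset B_{t+h}.
\]
For $t\geq T_\ell-1$, (\ref{eq:flow}) gives $|\phi_t(x)|\leq C\ell^{3/2}\leq\rho/2$. Thus, for $t\geq T_\ell$, the ball $B(\phi_t(x),\ell/2)$ is contained in $B(\phi_{t'}(x),\ell)$ for every $t'\in[T_\ell-1,T_\ell]$. A change of variables and H\"older's inequality now yield, for every $t\geq0$,
\begin{equation}
\ell^{-n}\int_0^h\!\!\int_{B_t}|\delta[V](\phi_s(y))|\,dy\,ds\leq CI_\ell(x)^{1/q}\leq C\ell^k.\label{eq:stepBE}
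\end{equation}
For $s\in[0,h]$, define
\[
p_t\triangleq\sup_{B_t}|\nabla e|,\qquad
m_t(s)\triangleq\max_{s\leq s'\leq h}\sup_{B_t}|\nabla(e\circ\phi_{s'})|,\qquad
w_s\triangleq e\circ\phi_s-e\circ\phi_h.
\]
The function $m_t$ is continuous, $p_t\leq m_t(0)$, and $m_t(h)\leq\frac12p_{t+h}$. From (\ref{eq:BE}),
\[
w_s=-\int_s^h(\delta[V]+\NN[e])\circ\phi_{s'}\,ds'.
\]
Since $(D\phi_{s'})^{-1}$ is bounded for $s'\leq h$, the quadratic term is at most $Cm_t(s)^2$ on $B_t$. The functions $w_s$ are uniformly bounded in $C^k(B_t)$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$, followed by (\ref{eq:stepBE}), give
\begin{equation}
\sup_{B_t}|w_s|+\ell\sup_{B_t}|\nabla w_s|
\leq C\Big(\ell^{-n}\int_{B_t}|w_s|\,dy+\ell^k\Big)
\leq C_1\left(\ell^k+m_t(s)^2\right).\label{eq:interp}
\end{equation}
Consequently,
\begin{equation}
m_t(s)\leq\tfrac12p_{t+h}+C_1\ell^{k-1}+C_1m_t(s)^2/\ell.\label{eq:boot}
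\end{equation}

\emph{Backward induction.} Let $\beta_1\triangleq1/(4C_1)$, and suppose that $p_{t+h}\leq\beta_1\ell$. Whenever $m_t(s)\leq\beta_1\ell$, (\ref{eq:boot}) implies
\begin{equation}
m_t(s)\leq\tfrac23p_{t+h}+\tfrac43C_1\ell^{k-1}<\beta_1\ell,\label{eq:rec}
\end{equation}
where the last inequality holds for small $\ell_0$ because $k\geq3$. By continuity, starting from $s=h$, (\ref{eq:rec}) holds for all $s\in[0,h]$. In particular, $p_t\leq\beta_1\ell$.

Select $\beta\leq\beta_1$. For $t\geq T_\ell$, the ball $B_t$ lies in $B(0,\ell)$, and (\ref{eq:origin}) gives $p_t\leq\beta_1\ell$. By backward induction, (\ref{eq:rec}) holds for every $t\geq0$. Iterating it,
\begin{equation}
p_t\leq m_t(0)\leq4C_1\ell^{k-1},\qquad t\geq0.\label{eq:grad}
\end{equation}

\emph{Proof of (a).} From (\ref{eq:interp}) and (\ref{eq:grad}), $|e(\phi_t(x))-e(\phi_{t+h}(x))|\leq C\ell^k$. For $t\geq T_\ell$, the ball $B_t$ contains the origin, so that $|e(\phi_t(x))|\leq C\ell^k$. Summation over $O(\log(1/\ell))$ steps bounds $|e(x)|$.

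As long as $\hat x(t;x)\in B_t$, (\ref{eq:shadow}) and (\ref{eq:grad}) bound its distance from the center by $C\ell^{k-1}<\rho$. Hence, this bound holds for all time. For $t\geq T_\ell$, the HJB equation and (\ref{eq:origin}) give
\[
\tfrac{d}{dt}V^*(\hat x)\leq-\hat x^TQ\hat x+C\beta|\hat x|^2\leq-c|\hat x|^2,
\]
provided $\beta$ is small. Thus, $x$ is regulated. The part of (\ref{eq:gap}) over $[0,kT_\ell]$ is at most $CT_\ell\ell^{2k-2}$. Since $|\hat x(kT_\ell;x)|\leq C\ell^{k-1}$, the remaining part is at most $CV^*(\hat x(kT_\ell;x))\leq C\ell^{2k-2}$.

\emph{Proof of (b).} By (\ref{eq:crude}), $\bar\delta_0$ can be reduced so that $Z(\ell)$ is empty for $\ell\in[\ell_0/2,\ell_0]$. Then every $x\in\Omega$ is regulated. Assign to $x$ the least $i\geq0$ such that $x\notin Z(2^i\ell_*)$; this index satisfies $2^i\ell_*\leq\ell_0$. The states with index $i\geq1$ have volume at most $K2^{-(i-1)kq}$. Since $kq>2k-2\geq k$, the bounds in (a) can be summed over $i$.
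\end{IEEEproof}

\section{Selection of the Extrapolation Points}

\subsection{Selection before identification}

The proposed design is
\[
d\mu_*\triangleq|x|^{-n-q}\,dx.
\]
Equivalently, the BE is divided by $|x|$, directions are weighted uniformly, and radii are weighted uniformly on a logarithmic scale. This design does not depend on the plant, on $k$, or on $\epsilon$. Its performance is determined by
\begin{equation}
\kappa\triangleq\max_{\tau\geq0}\Phi(\tau),\qquad
\Phi(\tau)\triangleq\sum_{i=1}^n\min\{1,\lambda_i\tau\}-(n+q)\min\{1,\lambda_1\tau\}.\label{eq:kappa}
\end{equation}
The function $\Phi$ vanishes at zero, is concave on $[0,1/\lambda_1]$, and equals $-q$ thereafter. Hence, $0\leq\kappa<n-1$, and
\begin{equation}
\kappa=0\iff\sum_{i=1}^n\lambda_i\leq(n+q)\lambda_1.\label{eq:threshold}
\end{equation}
To state the exponents, let $\gamma(b)\triangleq q/(kq+b)$.

\begin{thm}\label{thm:upper}
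Let Assumption \ref{ass:plant} hold, let $(\mu,b)$ be either $(\mu_*,\kappa)$ or $(\vol,n)$, and let $\eta>0$. For all sufficiently small $\epsilon$, every candidate with $\|\delta[V]\|_\mu\leq\epsilon$ yields a policy that regulates every $x\in\Omega$, and
\[
E_v(V)\leq\epsilon^{k\gamma(b)-\eta},\qquad E_c(V)\leq\epsilon^{(2k-2)\gamma(b)-\eta}.
\]
For all sufficiently small $\epsilon$, the same bounds hold for $\EE_v(\mu,\epsilon)$ and $\EE_c(\mu,\epsilon)$, respectively.
\end{thm}

\begin{IEEEproof}
Both designs dominate a multiple of $\vol$, so that Lemma \ref{lem:tube} applies. It is first shown that, for every $\eta'>0$,
\begin{equation}
\int_\Omega I_\ell(x)\,dx\leq C\ell^{-b-\eta'}\|\delta[V]\|_\mu^q.\label{eq:meanI}
\end{equation}
For the uniform design, this follows from (\ref{eq:crude}). For $\mu_*$, Tonelli's theorem expresses the left-hand side as
\[
\int_0^{T_\ell}\!\!\int|\delta[V](y)|^q\Big[|y|^{n+q}\ell^{-n}\vol\{x\in\Omega:|\phi_t(x)-y|<\ell\}\Big]d\mu_*(y)\,dt.
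\]
Write $t=\tau\log(1/\ell)$, and let $\alpha>0$. By (\ref{eq:flow}), the bracket vanishes unless $|y|\leq C\exp(\alpha t)\ell^{\min\{1,\lambda_1\tau\}}$. By Lemma \ref{lem:volume}, the bracket is therefore at most
\[
C\exp((n+q+1)\alpha t)\,\ell^{-\Phi(\tau)}\leq C\ell^{-\kappa-2(n+q+1)\alpha/\lambda_1}.
\]
A small $\alpha$ gives (\ref{eq:meanI}).

Let $\ell_*\triangleq\epsilon^{\gamma(b+\eta')}$. Markov's inequality gives $\vol Z(\ell)\leq C(\ell_*/\ell)^{kq+b+\eta'}\leq C(\ell_*/\ell)^{kq}$ for $\ell\in[\ell_*,\ell_0]$. The first statement follows from Lemma \ref{lem:tube}(b), with $\eta'$ small.

By (\ref{eq:BEbound}), an $\epsilon$-accurate network has a member with $|\delta[V]|\leq C|x|\min\{\epsilon,|x|\}$. For either design, the minimal loss is then at most $C\epsilon\log^{1/q}(1/\epsilon)$. The first statement, applied at this level with a smaller $\eta$, gives the second.
\end{IEEEproof}

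\begin{rem}
Finitely many points suffice. The functions $\delta[V]/|x|$ are uniformly Lipschitz over all candidates and are bounded by $C|x|$. Partition $\chi\setminus B(0,\epsilon)$ into $O(\epsilon^{-n})$ cells of diameter at most $\epsilon$. Select a point $x_i$ in each cell, and give it the weight $|x_i|^{-q}\int_{\text{cell}}|x|^{-n}dx$. The resulting loss differs from the loss for $\mu_*$ by at most $C\epsilon\log^{1/q}(1/\epsilon)$, so that the exponents are unchanged. Similarly, if the BE is computed from an estimate $\hat f$ with $|\hat f-f|\leq\epsilon|x|$, the loss changes by at most $C\epsilon$.
\end{rem}

\subsection{Selection based on simulated trajectories}

Once the model is known, the cusp can be located by simulation. Mixing a fixed distribution with on-policy data is an established idea (cf. \cite{Ross12,Kim25}). Here, the simulated states are also perturbed at every dyadic scale, because their distance from the optimal trajectories is unknown.

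Let $L\triangleq\lceil\log_2(1/\epsilon)\rceil$, and let $V$ be a candidate whose policy regulates $\Omega$. Let $x$, $t$, $i$, and $\xi$ be independent and uniformly distributed on $\Omega$, $[0,L^2]$, $\{1,\ldots,L\}$, and $B(0,1)$, respectively. Define $\mu[V]$ as the sum of $\vol$ and the law of $\hat x(t;x)+2^{-i}\xi$, restricted to $\chi\setminus\{0\}$. In a given network, let $V_0$ minimize the loss for $\vol$, and let $V_{j+1}$ minimize the loss for $\mu[V_j]$.

\begin{thm}\label{thm:resample}
Let Assumption \ref{ass:plant} hold, and let $\nu$ be an integer such that $(k-1)^\nu>1+n/(kq)$. For all sufficiently small $\epsilon$ and every $\epsilon$-accurate network, the policies of $V_0,\ldots,V_\nu$ regulate $\Omega$, and
\[
E_v(V_\nu)\leq C\epsilon\log^4\tfrac1\epsilon,\qquad E_c(V_\nu)\leq C\epsilon^{2-2/k}\log^4\tfrac1\epsilon.
\]
\end{thm}

\begin{IEEEproof}
The designs have bounded mass and dominate $\vol$. By (\ref{eq:BEbound}), each minimal loss is at most $C\epsilon$. Hence, Lemma \ref{lem:tube} applies to each $V_j$ in turn, and the sequence is well defined. Let $I^j_\ell$ and $Z_j(\ell)$ correspond to $V_j$, and let $\ell_*\triangleq\epsilon^{1/k}$.

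Select $\omega\in(1,k-1)$ such that $\omega^\nu>1+n/(kq)$. Select $\ell_1\leq\min\{\frac14,\ell_0^\omega\}$ such that $C\ell^{(k-1)/\omega}\leq\ell$ for $\ell\leq\ell_1$, where $C$ is the constant in Lemma \ref{lem:tube}. For $\ell\in[\ell_*,\ell_1]$, there is an $i\in\{1,\ldots,L\}$ with $2\ell\leq2^{-i}<4\ell$. Also, $T_\ell\leq L^2$ for small $\epsilon$. If $x\notin Z_j(\ell^{1/\omega})$, Lemma \ref{lem:tube}(a) shows that the trajectory under $u_{V_j}$ satisfies $B(\phi_t(x),\ell)\subset B(\hat x(t;x),2^{-i})$ for all $t$. Therefore,
\[
\int_{\Omega\setminus Z_j(\ell^{1/\omega})}I^{j+1}_\ell\,dx\leq CL^3\|\delta[V_{j+1}]\|^q_{\mu[V_j]}\leq CL^3\epsilon^q.
\]
By Markov's inequality,
\begin{equation}
\vol Z_{j+1}(\ell)\leq\vol Z_j(\ell^{1/\omega})+CL^3(\ell_*/\ell)^{kq}.\label{eq:rounds}
\end{equation}
For small $\epsilon$, (\ref{eq:crude}) shows that every $Z_j(\ell)$ is empty for $\ell\in[\ell_1,\ell_0]$. It also shows that $Z_0(\ell)$ is empty for $\ell\in[\ell_*^{1/\omega^\nu},\ell_0]$, because $(kq+n)/(k\omega^\nu)<q$. Thus, at most $\nu$ applications of (\ref{eq:rounds}) lead to an empty set, and $\vol Z_\nu(\ell)\leq CL^3(\ell_*/\ell)^{kq}$ on $[\ell_*,\ell_0]$. Lemma \ref{lem:tube}(b) completes the proof.
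\end{IEEEproof}

The value bound is optimal up to the logarithm, as shown by the network whose only member is $(1-c\epsilon)V^*$. For $k=3$ and $q=2$, one resampling round suffices if $n\leq5$.

\section{Optimality analysis}

To show that the loss in Theorem \ref{thm:upper} is caused by selecting the points in advance, the drift is taken to have an unknown linear part.

\begin{assumption}\label{ass:family}
The drift is $f(x)=f_0(x)+\theta x$, where $\theta$ ranges over an open set $\Theta\subset\RR^{n\times n}$. The data $f_0,g,Q,R,\chi,\Omega$ are fixed, $g(0)$ has a nonzero column $g_*$, and Assumption \ref{ass:plant} holds for each $\theta\in\Theta$. The set $O$ and the bound $M$ may depend on $\theta$.
\end{assumption}

A parameter $\theta$ is called \emph{generic} if the following conditions hold:
\begin{enumerate}
\item no sum of two eigenvalues of $A_0$ is zero, with repetitions allowed;
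\item the eigenvalues of $A$ are simple and, apart from conjugate pairs, have distinct real parts;
\item no eigenvalue of $A$ is a sum of two or more eigenvalues of $A$, with repetitions allowed;
\item $g_*$ is not an eigenvector of $A$.
\end{enumerate}
By the implicit function theorem, $P$ and $A$ are smooth in $\theta$. Equation (\ref{eq:ARE}) can be written as $A^TP+PA+PG_0P+Q=0$. A variation with $dA=0$ therefore satisfies $A_0^TdP+dP\,A_0=0$. Under the first condition, this forces $dP=0$ and $d\theta=0$, so that $\theta\mapsto A$ is a local diffeomorphism. The first condition excludes a null set of $\theta$, and the others exclude a null set of $A$. All four conditions are open, since only finitely many relations in the third are possible near a Hurwitz matrix. Thus, the generic parameters form an open set of full measure.

Sternberg's theorem \cite{Sternberg57} states that a $C^\infty$ vector field $F$ with $F(0)=0$, whose linear part $A$ is Hurwitz and satisfies the third condition, admits a local $C^\infty$ diffeomorphism $H$ such that $H(0)=0$, $DH(0)=I$, and $DH\,F=AH$. The Taylor coefficients of $H$ are smooth in $\theta$ on the generic set. Indeed, the homogeneous terms of $V^*$ of degree at least three are found recursively by inverting $v\mapsto\nabla v\,Ax$. Those of $H$ of degree at least two are then found by inverting $v\mapsto Dv\,Ax-Av$. The first operator is invertible because $A$ is Hurwitz, and the second because of the third condition.

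Fix a generic $\theta$, and write $A=\Gamma^{-1}\Lambda\Gamma$. Here, $\Lambda$ is real and block diagonal, with blocks $-\lambda_i$ or $-\lambda_iI_2$ plus a skew-symmetric matrix, ordered by increasing $\lambda_i$. In the coordinates $z(y)\triangleq\Gamma H(y)$, the optimal flow is $\dot z=\Lambda z$. By the fourth condition, there is a vector $z_*$ in the first block such that $\Lambda z_*$ and $\Gamma g_*$ are linearly independent. It is taken so small that $U\triangleq z^{-1}(\overline{B}(0,2|z_*|))$ is defined and lies in $\Omega$. By the flow-box theorem, there are $c_0\in(0,|z_*|/2]$ and a smooth function $\zeta_0$ such that
\begin{equation}
\nabla\zeta_0(z)\Lambda z=0,\qquad\nabla\zeta_0(z)\Gamma g_*\geq1,\qquad|z-z_*|\leq c_0.\label{eq:zeta}
\end{equation}
For $\tau\in(0,1/\lambda_1]$ and a small $\ell>0$, let
\begin{gather*}
a_i\triangleq\min\{1,\lambda_i\tau\},\qquad\Sigma\triangleq\operatorname{diag}(\ell^{a_1},\ldots,\ell^{a_n}),\qquad r\triangleq\ell^{a_1}\geq\ell,\\
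S\triangleq\{y\in U:|\Sigma^{-1}z(y)-z_*|\leq c_0\},\qquad\varrho(y)\triangleq\frac{|y|^2}{|y|+\ell}.
\end{gather*}
The set $S$ is a piece of the cusp, thickened to width $\ell$. On it, $|z(y)-rz_*|\leq c_0r$, and hence $cr\leq|y|\leq Cr$. The following lemma shows that a design which gives little weight to $S$ can be misled.

\begin{lem}\label{lem:bad}
Let Assumption \ref{ass:family} hold. Fix a generic $\theta$, $\tau\in(0,1/\lambda_1]$, and $\alpha>k-1$, and let $\epsilon=\ell^\alpha$. There is a constant $c>0$ such that, for all sufficiently small $\ell$, every design with
\begin{equation}
\ell^k\mu(S)^{1/q}\leq c\,\epsilon\|\varrho\|_\mu\label{eq:small}
\end{equation}
satisfies $\EE_v(\mu,\epsilon)\geq c\ell^k$ and $\EE_c(\mu,\epsilon)\geq c\ell^{2k-2}$.
\end{lem}

\begin{IEEEproof}
\emph{A network with two basis functions.} Let $e_0\triangleq-c_1\epsilon(\sqrt{V^*+\ell^2}-\ell)\leq0$, where $c_1>0$ is so small that $|\nabla e_0|\leq\epsilon$ on $\chi$. Since $V^*$ is comparable to $|x|^2$,
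\[
\|D^je_0\|\leq C\epsilon\ell^{1-j}=o(\ell^{k-j}),\qquad1\leq j\leq k.
\]
Moreover, $\nabla(V^*+e_0)=(1-\vartheta)\nabla V^*$, where $\vartheta\triangleq c_1\epsilon/(2\sqrt{V^*+\ell^2})\in(0,1)$. At each point, the BE is a concave function of the gradient. Hence,
\begin{equation}
\delta_0\triangleq\delta[V^*+e_0]\geq\vartheta\,x^TQx\geq c\epsilon\varrho.\label{eq:delta0}
\end{equation}
Two choices of a smooth function $e_1$ that vanishes near the origin are constructed below. With $\delta_1\triangleq\delta[V^*+e_1]$, both satisfy, on $\chi$,
\begin{equation}
\|D^je_1\|\leq Ca\ell^{k-j}\quad(1\leq j\leq k),\qquad|\delta_1|\leq C\ell^k\mathbf 1_S+o(\epsilon)\varrho,\label{eq:e1}
\end{equation}
where $a\in(0,1]$ is an amplitude and $C$ does not depend on $a$. Let
\[
e_W\triangleq(1-W)e_0+We_1,\qquad W\in[0,1].
\]
For a small fixed $a$ and all small $\ell$, $\|V^*+e_W\|_{C^k}\leq M$. Also, $|e_W|\leq C\ell^{k-2}|x|^2$, so that $V^*+e_W\geq0$. These functions therefore form an $\epsilon$-accurate network.

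By concavity, $\delta[V^*+e_W]\geq(1-W)\delta_0+W\delta_1$. Since $\delta_0\geq0$, every minimizer of the loss satisfies
\[
(1-W)\|\delta_0\|_\mu\leq\|\delta[V^*+e_W]\|_\mu+\|\delta_1\|_\mu\leq2\|\delta_1\|_\mu.
\]
If the constant in (\ref{eq:small}) is small, then (\ref{eq:delta0}) and (\ref{eq:e1}) give $\|\delta_1\|_\mu\leq\frac14\|\delta_0\|_\mu$. Thus, every minimizer has $W\geq\frac12$.

\emph{A cutoff in the cusp.} Let $\psi_0\geq0$ be smooth, supported in $B(0,c_0)$, and equal to one on $B(0,c_0/2)$. Let $\psi(y)\triangleq\psi_0(\Sigma^{-1}z(y)-z_*)$ on $S$, and $\psi\triangleq0$ elsewhere. The matrices $\Sigma$ and $\Lambda$ commute, and $\Sigma^{-1}z$ is bounded on $S$. Hence,
\begin{equation}
\|D^j\psi\|\leq C_j\ell^{-j},\qquad|\nabla\psi\,F|=|\nabla\psi_0\,\Lambda\Sigma^{-1}z|\leq C.\label{eq:psi}
\end{equation}
Let $t_\ell\triangleq\tau\log(1/\ell)$, $z_0\triangleq r\exp(-\Lambda t_\ell)z_*$, and $\Omega_\ell\triangleq z^{-1}(B(z_0,c_0/4))$. Since $|z_0|=|z_*|$, the set $\Omega_\ell$ lies in $\Omega$ and has volume at least $c$. The matrix $\Sigma^{-1}\exp(\Lambda t_\ell)$ has norm at most one and maps $z_0$ to $z_*$. Therefore, for a constant $c_2>0$,
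\begin{equation}
\psi=1\text{ near }\phi_t(x),\qquad x\in\Omega_\ell,\quad t\in[t_\ell,t_\ell+c_2].\label{eq:pass}
\end{equation}

\emph{The value error.} Define $v_0\triangleq0$ and
\[
v_{i+1}\triangleq-\int_0^\infty\left(a\ell^k\psi+\NN[v_i]\right)\circ\phi_t\,dt.
\]
The set $U_r\triangleq\{y\in U:|z(y)|<r|z_*|/2\}$ is forward invariant and does not meet $S$. By induction, each $v_i$ vanishes on $U_r$. The integrals thus extend locally over finite intervals, and each $v_i$ is smooth on $O$. From (\ref{eq:BE}),
\begin{equation}
\delta[V^*+v_{i+1}]=a\ell^k\psi+\NN[v_i]-\NN[v_{i+1}].\label{eq:iterBE}
\end{equation}
Let $\mathcal K\subset O$ be the closure of the forward orbit of $\chi$, which is compact and forward invariant. By the chain rule and (\ref{eq:flow}), for $j\geq1$, the $j$th derivative of $\int_0^\infty w\circ\phi_t\,dt$ on $\mathcal K$ is bounded by $C_j\max_{1\leq j'\leq j}\sup_{\mathcal K}\|D^{j'}w\|$. Use this bound, (\ref{eq:psi}), and the identity
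\[
\NN[v_{i+1}]-\NN[v_i]=\tfrac14\nabla(v_{i+1}-v_i)\,G\,\nabla(v_{i+1}+v_i)^T.
\]
Induction on $i$, for all $j$ simultaneously, gives on $\mathcal K$
\begin{align*}
\|D^j(v_{i+1}-v_i)\|&\leq C_{ij}\,a\,\ell^{k+i(k-2)-j},&&j\geq1,\\
\|D^j(\NN[v_{i+1}]-\NN[v_i])\|&\leq C_{ij}\,a\,\ell^{k+(i+1)(k-2)-j},&&j\geq0.
\end{align*}
The difference of the quadratic terms in (\ref{eq:iterBE}) vanishes on $U_r$, and $\varrho\geq c\ell$ outside $U_r$. Hence, $e_1\triangleq v_{i+1}$ satisfies (\ref{eq:e1}) for any fixed $i$ such that $k-1+(i+1)(k-2)>\alpha$. Since $\NN[v_i]\geq0$, (\ref{eq:pass}) gives $e_1\leq-c_2a\ell^k$ on $\Omega_\ell$. With $e_0\leq0$ and $W\geq\frac12$, it follows that $E_v(V^*+e_W)\geq c\ell^k$.

\emph{The excess cost.} On $S$, let $\zeta(y)\triangleq r\zeta_0(z(y)/r)$. Then $\nabla\zeta\,F=0$, and $\|D^j\zeta\|\leq C_jr^{1-j}\leq C_j\ell^{1-j}$ for $j\geq1$. Since $r\to0$, (\ref{eq:zeta}) gives $|\nabla\zeta\,g|\geq\frac12$ on $S$ for small $\ell$. Let
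\[
e_1\triangleq a\ell^k\psi\sin(\zeta/\ell+\varphi),\qquad\varphi\in\{0,\pi/2\}.
\]
By (\ref{eq:BE}) and (\ref{eq:psi}), this function satisfies (\ref{eq:e1}).

By (\ref{eq:shadow}), the trajectories from $\Omega$ under the policy of $V^*+e_W$ stay within $C\ell^{k-1}$ of the optimal ones. The function $\nabla e_W\,g$ has a Lipschitz constant $O(\ell^{k-2})$, and $|\nabla e_0|=o(\ell^{k-1})$. Thus, for $W\geq\frac12$ and for $(x,t)$ as in (\ref{eq:pass}),
\[
|(\nabla e_W\,g)(\hat x(t;x))|\geq\tfrac a4\ell^{k-1}\left|\cos\left(\zeta(\phi_t(x))/\ell+\varphi\right)\right|-o(\ell^{k-1}).
\]
For one of the two values of $\varphi$, the squared cosine has mean at least $\frac12$ over $\Omega_\ell\times[t_\ell,t_\ell+c_2]$. For that value, (\ref{eq:gap}) gives $E_c(V^*+e_W)\geq c\ell^{2k-2}$.
\end{IEEEproof}

The set $S$ moves with $\theta$, whereas the design does not. An average over $\theta$ now gives the main result.

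\begin{thm}\label{thm:lower}
Let Assumption \ref{ass:family} hold, and let $\kappa=\kappa(\theta)$ be given by (\ref{eq:kappa}).

(a) Let $\epsilon_j\triangleq2^{-j}$, and let $\mu_j$ be any sequence of designs that does not depend on $\theta$. For almost every $\theta\in\Theta$, every $\eta>0$, and all sufficiently large $j$,
\[
\EE_v(\mu_j,\epsilon_j)\geq\epsilon_j^{k\gamma(\kappa)+\eta},\qquad
\EE_c(\mu_j,\epsilon_j)\geq\epsilon_j^{(2k-2)\gamma(\kappa)+\eta}.
\]

(b) Let $(\mu,b)$ be either $(\mu_*,\kappa)$ or $(\vol,n)$. For almost every $\theta\in\Theta$, as $\epsilon\to0$,
\[
\EE_v(\mu,\epsilon)=\epsilon^{\frac{kq}{kq+b}+o(1)},\qquad
\EE_c(\mu,\epsilon)=\epsilon^{\frac{(2k-2)q}{kq+b}+o(1)}.
\]
\end{thm}

\begin{IEEEproof}
Fix a generic $\theta_0$ and $\tau\in(0,1/\lambda_1(\theta_0))$. Let $\bar a_i$ and $\bar\Phi$ be the values of $a_i$ and $\Phi(\tau)$ at $\theta_0$. Select $\beta>0$ such that $2\beta<\bar a_1<1-2\beta$, and let
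\[
\kappa'\triangleq\bar\Phi-(4n+2q+2)\beta.
\]
By selecting first $\tau$ and then $\beta$, the number $\kappa'$ can be made arbitrarily close to $\kappa(\theta_0)$. In particular, it can be assumed that $\alpha\triangleq k+\kappa'/q>k-1$.

Let $(\Gamma,\Lambda)$ range over a product $\mathcal B$ of two small closed Euclidean balls about their values at $\theta_0$, with the block structure of $\Lambda$ fixed. The relation $A=\Gamma^{-1}\Lambda\Gamma$ determines a generic $\theta$ near $\theta_0$. The map $(\Gamma,\Lambda)\mapsto\theta$ is a smooth submersion, because the eigenvalues are simple and $\theta\mapsto A$ is a local diffeomorphism. The balls are taken so small that $\lambda_1\tau<1$ and $|a_i-\bar a_i|\leq\beta$ on $\mathcal B$.

Let $H_d$ be the Taylor polynomial of $H$ of a degree $d$ such that $d(\bar a_1-2\beta)\geq1$. Let $\hat S$ be the set of $y$ that satisfy
\begin{gather}
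\ell^{\bar a_1+2\beta}\leq|y|\leq\ell^{\bar a_1-2\beta},\label{eq:shell}\\
|(\Gamma H_d(y))_i|\leq\ell^{\bar a_i-2\beta},\qquad i=1,\ldots,n.\label{eq:box}
\end{gather}
On $S$, the norm $|y|$ is comparable to $\ell^{a_1}$, $|z_i(y)|\leq C\ell^{a_i}$, and $|H(y)-H_d(y)|\leq C\ell$. Hence, for each point of $\mathcal B$, $S\subset\hat S$ for all sufficiently small $\ell$.

Fix $y$ in the shell (\ref{eq:shell}), and decompose $\Gamma=\Gamma'+vy^T/|y|$ with $\Gamma'y=0$. This decomposition is orthogonal in the Frobenius norm. For fixed $\Gamma'$ and $\Lambda$, the vector $v$ ranges over a convex set, on which
\[
\frac{\Gamma H_d(y)}{|y|}=v+\frac{\Gamma(H_d(y)-y)}{|y|}.
\]
The coefficients of $H_d$ are smooth on $\mathcal B$, so that the derivative of the last term with respect to $v$ is uniformly $O(|y|)$. For small $\ell$, this function of $v$ therefore has an inverse with Lipschitz constant at most two. By (\ref{eq:shell}), (\ref{eq:box}), and Fubini's theorem,
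\[
\vol\{(\Gamma,\Lambda)\in\mathcal B:y\in\hat S\}\leq C\prod_{i=1}^n\frac{\ell^{\bar a_i-2\beta}}{|y|}\leq C\ell^{\sum_i\bar a_i-n\bar a_1-4n\beta}.
\]
On the shell, $\varrho\geq|y|/2$. Thus, every design gives the shell a mass of at most $C\ell^{-q(\bar a_1+2\beta)}\|\varrho\|_\mu^q$. By Tonelli's theorem,
\begin{equation}
\int_{\mathcal B}\mu(\hat S)\,d\Gamma\,d\Lambda\leq C\ell^{\kappa'+2\beta}\|\varrho\|_\mu^q.\label{eq:average}
\end{equation}

Apply (\ref{eq:average}) with $\mu=\mu_j$ and $\ell=\ell_j\triangleq\epsilon_j^{1/\alpha}=\epsilon_j^{\gamma(\kappa')}$. The subset of $\mathcal B$ on which $\mu_j(\hat S)>\ell_j^{\kappa'+\beta}\|\varrho\|_{\mu_j}^q$ has volume at most $C\ell_j^\beta$, and these volumes are summable. By the Borel-Cantelli lemma, for almost every point of $\mathcal B$ and all large $j$,
\[
\ell_j^k\mu_j(S)^{1/q}\leq\ell_j^{\beta/q}\epsilon_j\|\varrho\|_{\mu_j}.
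\]
Lemma \ref{lem:bad} then gives
\[
\EE_v(\mu_j,\epsilon_j)\geq c\epsilon_j^{k\gamma(\kappa')},\qquad\EE_c(\mu_j,\epsilon_j)\geq c\epsilon_j^{(2k-2)\gamma(\kappa')}
\]
for all large $j$. This conclusion depends only on $\theta$. A submersion is locally a projection, so that the conclusion holds for almost every $\theta$ near $\theta_0$. The function $\kappa$ is continuous. Hence, for each positive integer $i$, the generic set is covered by countably many such neighborhoods on which $|\kappa'-\kappa(\theta)|<1/i$. Removal of the countably many null sets proves (a).

The upper bounds in (b) are those of Theorem \ref{thm:upper}. For $\mu_*$, the lower bounds follow from (a), because $\EE_v$ and $\EE_c$ are nondecreasing in $\epsilon$. For the uniform design, let $\theta$ be generic and $\tau=1/\lambda_1$. Then $\vol S\leq C\ell^n$ and $\|\varrho\|_{\vol}\geq c$. Thus, for every $\alpha\in(k-1,k+n/q)$, (\ref{eq:small}) holds for small $\ell$. Lemma \ref{lem:bad}, with $\alpha$ arbitrarily close to $k+n/q$, gives the lower bounds.
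\end{IEEEproof}

\begin{rem}
For least squares in the plane, $\kappa=\max\{0,1-3\lambda_1/\lambda_2\}$. With $k=3$, the value exponent of the uniform design is $3/4$. That of $\mu_*$ is one when $\lambda_2\leq3\lambda_1$, and decreases to $6/7$ as $\lambda_2/\lambda_1\to\infty$. Both regimes occur on open sets of plants. For example, $\dot x=\operatorname{diag}(0,-s)x+u$ with $Q=R=I$ has $\lambda_1=1$ and $\lambda_2=\sqrt{1+s^2}$, so that the threshold is $s^2=8$. In general, (\ref{eq:threshold}) shows that the value exponent one is retained by a loss with $q\geq\sum_i(\lambda_i/\lambda_1-1)$.
\end{rem}

\begin{rem}
The networks in Lemma \ref{lem:bad} depend on $\theta$ and $\epsilon$, but not on the design. Theorem \ref{thm:lower} therefore limits what can be guaranteed from the reconstruction error and the smoothness bound alone. It does not exclude better rates for a particular basis, or for points adapted to that basis.
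\end{rem}

\section{Conclusion}

The cost of selecting Bellman error extrapolation points before the plant is identified is determined, at the level of exponents, for smooth regulation problems and nonnegative networks bounded in $C^k$, $k\geq3$. When the linear part of the drift is unknown and $g(0)\neq0$, the density $|x|^{-n-q}$ has the best worst-case exponents among plant-independent designs for almost every plant, and the uniform design is strictly worse. The best value exponent equals one exactly when $\sum_i\lambda_i\leq(n+q)\lambda_1$. For any spectrum, it is restored to one by $O(\log n)$ rounds of resampling with the exact model.

\end{document}
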